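\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bE}{\mathbf E}\newcommand{\bH}{\mathbf H}\newcommand{\bG}{\mathbf G}
\newcommand{\bU}{\mathbf U}\newcommand{\bA}{\mathbf \Phi}
\newcommand{\cL}{\mathcal L}\newcommand{\cW}{\mathcal W}\newcommand{\cE}{\mathcal E}
\newcommand{\IC}{\mathbb C}\newcommand{\IZ}{\mathbb Z}\newcommand{\IL}{\mathbb L}
\newcommand{\ep}{\varepsilon}\newcommand{\supp}{\operatorname{supp}}
\newcommand{\lan}{\langle}\newcommand{\ran}{\rangle}

\begin{document}

\title[Restricted isometry on the constraint space]{TV-min under Restricted Isometry on the Constraint Space and Sharp Error Bounds for Inverse Scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

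\begin{abstract}
Fannjiang's guarantee for constrained joint sparsity (CJS) assumes restricted isometry on all sparse multi-vectors, including those that violate the constraint. We show that for total variation minimization (TV-min) it suffices to test the curl-free ones, and we determine the admissible isometry constant up to constant factors. On a $d$-dimensional grid of spacing $\ell$, the weaker test costs only constants exactly when its order is at least comparable to $\ell^{1-d}$. We also show that the worst-case 2-norm error for a piecewise constant object at noise level $\ep$ is of order $\ep\ell^{-1+1/d}$. Hence the bound $\ep/\sqrt\ell$, which Fannjiang left open for TV-min, holds only in the plane. For uniformly random Fourier data we find the optimal error exponents, which improve the known ones in every dimension $d\ge3$.
\end{abstract}
\maketitle

\section{Introduction}

Compressive sensing recovers a sparse object from far fewer data than it has entries. The usual guarantees assume the restricted isometry property (RIP): the sensing map nearly preserves the norm of every sparse vector \cite{CT}. In imaging the sparse quantity is often the gradient, and the natural decoder is total variation minimization (TV-min) \cite{ROF,CRT}. A gradient is also curl-free. This paper studies what that constraint contributes.

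Let $d\ge2$, $\IL=\{1,\dots,N\}^d$ and $\ell=1/N$. An \emph{object} is a function $V:\IZ^d\to\IC$ that vanishes outside $\IL$. Its gradient
\[
\Delta V=(\Delta_1V,\dots,\Delta_dV),\qquad \Delta_jV(p)=V(p+e_j)-V(p),
\]
is a multi-vector in $\IC^{m\times d}$, $m=(N+1)^d$, with rows indexed by $\{0,\dots,N\}^d$. For a fixed piecewise constant object with regular interfaces, the number of nonzero rows is of order $\ell^{1-d}$. We write
\[
\|\bZ\|_{b,a}=\Big(\sum_i\|{\rm row}_i(\bZ)\|_a^b\Big)^{1/b},\quad \|\bZ\|=\|\bZ\|_{2,2},\quad \|V\|_{\rm TV}=\|\Delta V\|_{1,2}.
\]
The set of nonzero rows is $\supp\bZ$, and $\bZ_S$ is the restriction to the rows in $S$. The letters $c,C$ denote absolute constants. The constants in $\lesssim$ and $\asymp$ may depend on $d$.

Fannjiang \cite{F} treats TV-min as a case of \emph{constrained joint sparsity} (CJS). Given a linear map $\varphi$, a linear constraint $\cL\bX=0$ and data $\bY=\varphi(\bX)+\bE$, Basis Pursuit Denoising (BPDN) returns a solution $\hat\bX$ of
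\begin{equation}\label{bp}
\min\|\bZ\|_{1,2}\quad\text{s.t.}\quad\|\bY-\varphi(\bZ)\|\le\ep=\|\bE\|,\quad\cL\bZ=0.
\end{equation}
TV-min corresponds to the \emph{curl-free constraint}, by which we mean that $\ker\cL$ is the space of gradients of objects. Let $\sigma_s$ be the $1,2$-norm of $\bX$ with its $s$ largest rows removed. Theorem 1 of \cite{F} gives
\begin{equation}\label{old}
\|\hat\bX-\bX\|\le C_1s^{-1/2}\sigma_s+C_2\ep
\end{equation}
if $\varphi$ has isometry constant below $\sqrt2-1$ on \emph{all} $2s$-row sparse multi-vectors. For piecewise constant objects, \cite{F} deduces $\|\hat V-V\|_2=O(\ep/\ell)$. It obtains $O(\ep/\sqrt\ell)$ for a greedy method and leaves open whether TV-min does as well.

We improve both the hypothesis and the conclusion. First, we assume RIP of order $K\gtrsim s$, with constant $\delta$, only for gradients. We show that \eqref{old} holds if
\begin{equation}\label{nu}
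\nu:=\frac{\delta}{\sqrt{1-\delta^2}}\ \lesssim\ \gamma\sqrt{\frac Ks},\qquad \gamma:=\min\{1,\ell K^{1/(d-1)}\},
\end{equation}
with a small enough constant, and can fail with a larger one. The factor $\gamma$ reaches $1$ at $K=\ell^{1-d}$, the sparsity scale of piecewise constant objects. Second, for such objects we prove
\begin{equation}\label{rate}
\sup_{\|\bE\|=\ep}\|\hat V-V\|_2\asymp\ep\,\ell^{-1+1/d}
\end{equation}
when $\delta$ is small. So the question of \cite{F} has a positive answer for $d=2$ and a negative one for all $d\ge3$.

\subsection{Comparison with existing theories}
The proof in \cite{F} follows Cand\`es \cite{Can}; see also \cite{EM}. Cai and Zhang \cite{CZ} reached the condition $\delta<\sqrt{1-s/K}$, that is, $\nu<\sqrt{K/s-1}$. Chen and Li \cite{CL} extended it to block sparsity. For general maps and $K\ge4s/3$ it is sharp. These proofs cut the error into blocks of rows. Such blocks are not curl-free, so RIP is needed outside $\ker\cL$.

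Several theories use other test sets. The D-RIP of \cite{CENR} would here test the orthogonal projections of all sparse multi-vectors onto $\ker\cL$. These include the sparse gradients, but in general are not sparse. Isometry conditions on gradient-sparse or cosparse signals appear in \cite{GNEGD,XF}, where they serve iterative nonconvex algorithms. Bourrier et al.\ \cite{BDPPG} relate a lower isometry bound on a model set to the existence of a stable decoder. Traonmilin and Gribonval \cite{TG} reduce recovery by a given regularizer to a geometric constant, defined by decomposing descent vectors. Our abstract Theorem \ref{t1} is in the spirit of \cite{TG}. The new step is to construct the decomposition inside the space of gradients, with no logarithmic loss, and to show that it is optimal.

For uniformly sampled Fourier data, the best 2-norm bound we know is
\begin{equation}\label{adx}
\|\hat V-V\|_2\lesssim\sqrt s\,(\ep+s^{-1/2}\sigma_s).
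\end{equation}
It is due to Poon \cite{P} for $d=2$, up to logarithms, and to Adcock, Dexter and Xu \cite[Theorem 3.2]{ADX} for all $d\ge2$. Both use periodic differences and grid frequencies. Thus the upper bound in \eqref{rate} is essentially known for $d=2$. Poon asks whether uniform sampling allows better bounds. In the sampling model of \cite{F} we replace $\sqrt s$ by $s^{1/d}$ and show that this exponent is optimal. Errors of order $\ep$, up to logarithms, are known for other designs, namely measurements incoherent with the Haar basis \cite{NW} and variable density sampling \cite{KW,P,ADX}.

\subsection{Organization}
Section \ref{s2} gives the recovery guarantees and their optimality. Section \ref{s3} treats the 2-norm error and Section \ref{s4} inverse scattering. Section \ref{s5} concludes. The proofs are in the Appendices.

\section{BPDN for CJS}\label{s2}

In this section $\varphi$ is any linear map into a Euclidean space, and no normalization of columns is assumed. Fix a subspace $\cW$ with $\ker\cL\subseteq\cW\subseteq\IC^{m\times d}$. We say that $\varphi$ has \emph{RIP of order $K$ on $\cW$}, with constant $\delta<1$, if
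\[
(1-\delta)\|\bZ\|^2\le\|\varphi(\bZ)\|^2\le(1+\delta)\|\bZ\|^2
\]
for all $K$-row sparse $\bZ\in\cW$. The numbers $\nu$ and $\gamma$ are as in \eqref{nu}.

\begin{definition}
The constraint \emph{splits in $\cW$} at orders $(s,K)$ with constants $(\alpha,\beta)$ if the following holds. For every $\bH\in\ker\cL$, with $S$ indexing its $s$ largest rows, there is a decomposition $\bH=\bH_0+\dots+\bH_J$ with $\bH_j\in\cW$ and $|\supp\bH_0\cup\supp\bH_j|\le K$ for all $j$, such that
\[
\|\bH_S\|\le\|\Pi\bH\|+\alpha\|\bH_{S^c}\|_{1,2},\qquad
\sum_{j\ge1}\|\bH_j\|\le\beta\|\bH_{S^c}\|_{1,2}.
\]
Here $\Pi$ is the orthogonal projection onto $\IC\bH_0$.
\end{definition}

\begin{theorem}\label{t1}
Suppose that the constraint splits in $\cW$ at orders $(s,K)$, that $\varphi$ has RIP of order $K$ on $\cW$, and that $\sqrt s(\alpha+\nu\beta)\le\theta<1$. Then every minimizer of \eqref{bp} satisfies
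\begin{equation}\label{new}
\max\Big\{\|\hat\bX-\bX\|,\frac{\|\hat\bX-\bX\|_{1,2}}{\sqrt s}\Big\}\le
\cE:=\frac4{1-\theta}\Big(\frac{\sigma_s}{\sqrt s}+\frac{\ep}{\sqrt{1-\delta}}\Big).
\end{equation}
\end{theorem}

\begin{remark}\label{r1}
Every constraint splits in $\cW=\IC^{m\times d}$ with $\alpha=0$ and $\beta=(K-s)^{-1/2}$. Indeed, let $t=\|\bH_{S^c}\|_{1,2}/(K-s)$. Let $\bH_0$ consist of the rows in $S$ and the other rows of norm above $t$, say $i$ of them. By the polytope lemma (\cite{CZ}, \cite[Lemma 2.1]{CL}), the rest is a convex combination of $(K-s-i)$-row sparse multi-vectors with rows of norm at most $t$.

So Theorem \ref{t1} contains the condition of \cite{CZ,CL}, which is $\delta<1/\sqrt2$ at $K=2s$, and with it Theorem 1 of \cite{F}.
\end{remark}

Our main result concerns the smallest choice, $\cW=\ker\cL$.

\begin{theorem}\label{t2}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\cL$ be the curl-free constraint and $K\ge C_0ds$. Suppose that $\varphi$ has RIP of order $K$ on $\ker\cL$ with
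\[
\nu\le c_0\,\gamma\sqrt{\frac K{ds}}.
\]
Then \eqref{new} holds with $\theta=1/2$.
\end{theorem}

In particular, any $\delta<1$ is allowed once $K\ge\max\{\ell^{1-d},Cds/(1-\delta)\}$. The dependence on $K$, $s$ and $\ell$ cannot be improved.

\begin{theorem}\label{t3}
Let $\cL$ be the curl-free constraint and $d+1\le s\le K\le c_dN^d$, where $c_d>0$ depends only on $d$. There are a map $\varphi$ having RIP of order $K$ on $\ker\cL$ with $\nu\lesssim\gamma\sqrt{K/s}$, and an $s$-row sparse gradient $\bX$, such that $\bX$ does not solve \eqref{bp} for noiseless data.
\end{theorem}

\begin{remark}
The lower isometry bound on $\ker\cL$ is necessary for any method; compare \cite{BDPPG}. Suppose some decoder recovers all $K$-row sparse gradients with error at most $M\ep$. The gradients $\pm\bZ$ with noise $\mp\varphi(\bZ)$ give the same data, so $\|\bZ\|\le M\|\varphi(\bZ)\|$. If also $\|\varphi(\bZ)\|\le\|\bZ\|$ on these gradients and $K\ge\ell^{1-d}$, then after rescaling $\varphi$, Theorem \ref{t2} shows that TV-min is stable for $s\le cK/(dM^2)$.
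\end{remark}

\begin{remark}
RIP on the whole space is not necessary, even for maps $\varphi(\bZ)=[\bA_1Z_1,\bA_2Z_2]$ with unit columns as in \cite{F}. Take distant interior points $p,q$ and define Gram matrices by
\begin{align*}
\|\bA_1Z\|_2^2&=\|Z\|_2^2+\Re\big(\overline{\Delta_2Z(p)}\,\Delta_2Z(q)\big),\\
\|\bA_2Z\|_2^2&=\|Z\|_2^2-\Re\big(\overline{\Delta_1Z(p)}\,\Delta_1Z(q)\big).
\end{align*}
Both forms are nonnegative, have unit diagonal and vanish on a nonzero $4$-sparse vector. Yet $\varphi$ is an isometry on gradients, because $\Delta_2Z_1=\Delta_1Z_2$.
\end{remark}

\begin{remark}\label{rdiv}
The method applies to other constraints. Let $\ker\cL$ consist of the divergence-free flows on the edges of the grid $\{0,\dots,N\}^d$. Then Theorem \ref{t2} holds with $\gamma$ replaced by $1$, provided $K\ge C_0d(s+N)$.
\end{remark}

Theorems \ref{t1}--\ref{t3} are proved in Appendices A--C, and Remark \ref{rdiv} in Appendix B.

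\section{Piecewise constant objects}\label{s3}

Let $\cL$ be the curl-free constraint, $\bX=\Delta V$ and $\hat\bX=\Delta\hat V$.

\begin{theorem}\label{t4}
{\rm(a)} Whenever \eqref{new} holds,
\[
\|\hat V-V\|_2\le\frac{s^{1/d}}{\sqrt d}\,\cE .
\]
{\rm(b)} Let $\bX\ne0$ be $s$-row sparse with $\|\bX\|_{1,2}\ge\mu\sqrt s\|\bX\|$, where $\mu^2s$ exceeds a constant depending on $d$. Let $K\ge\max\{C_0ds,\ell^{1-d}\}$, and let $\varphi$ have RIP of order $2K$ on $\ker\cL$ with $\delta\le\mu/32$. Then for every $0<\ep\le\|\bX\|/2$ there is a noise of norm $\ep$ for which every minimizer of \eqref{bp} satisfies
\[
\|\hat V-V\|_2\gtrsim\mu^3s^{1/d}\ep .
\]
\end{theorem}

The proof is in Appendix D.

By Remark \ref{r1}, part (a) applies under the original hypothesis of \cite{F}. It replaces the factor $m^{1/d}$ there by $s^{1/d}$. In part (b) one may take for $\mu$ the ratio of the smallest to the largest nonzero row norm of $\bX$. For a fixed piecewise constant object this ratio stays bounded below as $\ell\to0$, and $s\asymp\ell^{1-d}$. This proves \eqref{rate} for every such object and every sensing map as in (b).

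\section{Application: inverse scattering}\label{s4}

In the Born approximation, the scattering amplitude at frequency $\omega$, incident direction $\hat{\mathbf d}$ and sampling direction $\hat{\mathbf r}$ is a multiple of the Fourier transform of the scatterer at $\omega(\hat{\mathbf d}-\hat{\mathbf r})$. Following \cite{F}, choose the $l$-th probe so that $\omega\ell(\hat{\mathbf d}-\hat{\mathbf r})=\pi\xi_l$, with $\xi_1,\dots,\xi_n$ independent and uniform on $[-1,1]^d$. Backward sampling achieves this in any dimension. After division by known factors, the data for a pixelated object are
\[
Y=\bA V+E,\qquad(\bA V)_l=n^{-1/2}\sum_pV(p)e^{i\pi p\cdot\xi_l}.
\]

Regard $\bA$ as acting on arrays supported in $\{0,\dots,2N\}^d$, and put $m'=(2N+1)^d$. By \cite[Theorem 12.31]{FR}, if $n\ge C\delta^{-2}k\ln^4m'$, then $\bA$ has RIP of order $k$ with constant $\delta$, with probability at least $1-(m')^{-\ln^3m'}$. Hence Theorem \ref{t4} applies to $\varphi(\bZ)=\bA\bZ$ and piecewise constant objects with $n\asymp s\ln^4N$.

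We now consider TV-min with the original data,
\begin{equation}\label{tv}
\min\|Z\|_{\rm TV}\quad\text{s.t.}\quad\|Y-\bA Z\|_2\le\ep=\|E\|_2 ,
\end{equation}
where $Z$ ranges over objects.

\begin{theorem}\label{t5}
{\rm(a)} Let $\bA$ have RIP of order $k$ with constant $1/2$, where $2s\le k\le N^d$. Then for all $V$ and $E$, every minimizer of \eqref{tv} satisfies
\[
\|\hat V-V\|_2\lesssim\big(1+\sqrt s\,k^{1/d-1/2}\big)\big(\ep+s^{-1/2}\sigma_s\big).
\]
{\rm(b)} Fix $\eta>0$. Let $s\le n$ and $n^{1+\eta}\le(N/4)^d$, and let $s$ exceed a constant depending on $d$. With probability at least $0.9$ the following holds for every decoder $(Y,\ep)\mapsto\hat V$. There are $V$ and $E\ne0$ with
\[
\|\hat V-V\|_2\gtrsim\big(1+\sqrt s\,n^{1/d-1/2-\eta}\big)\big(\ep+s^{-1/2}\sigma_s\big).
\]
There are also $V$ with $\sigma_s=0$ and $E\neq0$ with
\[
\|\hat V-V\|_2\gtrsim s\,n^{1/d-1-\eta}\,\ep .
\]
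The constants in {\rm(b)} depend on $d$ and $\eta$.
\end{theorem}

The proof is in Appendix E.

Since one can take $k\asymp n/\ln^4N$, the exponents in (a) are optimal among all decoders. At $k=2s$ the factor is $s^{1/d}$, compared with $\sqrt s$ in \eqref{adx}. For $d\ge3$ it decreases further as data are added. When $n=s^{1+o(1)}$, the last bound shows that the exponent $1/d$ is needed even for exactly sparse gradients. For a piecewise constant scatterer in three dimensions, both \cite{F} and \eqref{adx} give $O(\ep/\ell)$, while Theorem \ref{t5} gives $O(\ep/\ell^{2/3})$.

\section{Conclusion}\label{s5}

At the sparsity of piecewise constant objects, TV-min needs restricted isometry only on the gradients it is meant to recover. Below that scale the admissible value of $\nu$ shrinks by the factor $\gamma$. The worst-case 2-norm error is of order $s^{1/d}\ep$.

Two questions remain. Theorem \ref{t2} uses order $C_0ds$ rather than $2s$, and we have not found the best constants. Also, our lower bounds use worst-case noise, so they do not exclude a smaller error for random noise.

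\appendix

\section{Proof of Theorem \ref{t1}}

Put $\bH=\hat\bX-\bX\in\ker\cL$. We use only that $\|\varphi(\bH)\|\le2\ep$ and $\|\hat\bX\|_{1,2}\le\|\bX\|_{1,2}$. Take the decomposition of Definition 1.

{\bf Step (i).} We claim that
\begin{equation}\label{a1}
\|\Pi\bH\|\le\frac{\|\varphi(\bH)\|}{\sqrt{1-\delta}}+\nu\sum_{j\ge1}\|\bH_j\|.
\end{equation}
We may assume $\bH_0\ne0$. Let $\bU=\bH_0/\|\bH_0\|$ and $g=\|\varphi(\bU)\|^2\ge1-\delta$. Let $\Gamma_j$ be the compression of $\varphi^*\varphi$ to the span of $\bH_0$ and $\bH_j$. This span consists of $K$-row sparse elements of $\cW$, so $\|\Gamma_j\bU-\bU\|\le\delta$. Therefore
\[
\|\Gamma_j\bU-g\bU\|^2\le\delta^2-(1-g)^2
=\nu^2g^2-\frac{(g-1+\delta^2)^2}{1-\delta^2}\le\nu^2g^2 ,
\]
which is a form of the Kantorovich inequality. Hence
\[
|\lan\varphi(\bU),\varphi(\bH_j)\ran-g\lan\bU,\bH_j\ran|\le\nu g\|\bH_j\|,
\]
and the left side vanishes for $j=0$. Summing over $j$ gives
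\[
g|\lan\bU,\bH\ran|\le\sqrt g\,\|\varphi(\bH)\|+\nu g\sum_{j\ge1}\|\bH_j\|,
\]
which proves \eqref{a1}.

{\bf Step (ii).} Put $A=\|\bH_S\|$ and $B=s^{-1/2}\|\bH_{S^c}\|_{1,2}$. By \eqref{a1} and Definition 1,
\[
A\le2\ep/\sqrt{1-\delta}+\theta B .
\]
Let $S_0$ index the $s$ largest rows of $\bX$. The inequality $\|\bX+\bH\|_{1,2}\le\|\bX\|_{1,2}$ gives $\|\bH_{S_0^c}\|_{1,2}\le\|\bH_{S_0}\|_{1,2}+2\sigma_s$. This remains true with $S$ in place of $S_0$, so
\begin{equation}\label{cone}
B\le A+2s^{-1/2}\sigma_s .
\end{equation}
The last two displays give $A,B\le\cE/2$. Rows outside $S$ have norm at most $A/\sqrt s$, so $\|\bH\|^2\le A^2+AB$. Also $\|\bH\|_{1,2}\le\sqrt s(A+B)$. This proves \eqref{new}. \qed

\section{Proof of Theorem \ref{t2}}

The tools are classical: quantization with a shifted threshold, the coarea formula and a shifted tiling. For finite $\Omega\subset\IZ^d$, let $P(\Omega)$ be the number of lattice edges with exactly one endpoint in $\Omega$. Then $\Delta1_\Omega$ has $P(\Omega)$ nonzero entries, all equal to $\pm1$.

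\begin{proposition}\label{p1}
Let $k\ge8d$ and $\rho=\lfloor(k/8d)^{1/(d-1)}\rfloor$. Every $\Omega\subseteq\IL$ has a partition into at most $1+2(1+N/\rho)P(\Omega)/k$ sets, each with $P\le k$.
\end{proposition}

\begin{proof}
An axis-parallel line that meets $\Omega$ contains at most $N$ of its points and at least two of its boundary edges. Hence $2d|\Omega|\le NP(\Omega)$.

Tile $\IZ^d$ by cubes $Q$ of side $\rho$, with a uniformly random shift. Each edge joins two different cubes with probability $1/\rho$, and at most $d|\Omega|$ edges lie inside $\Omega$. So some shift satisfies
\begin{equation}\label{b1}
\sum_QP(\Omega\cap Q)\le P(\Omega)+2d|\Omega|/\rho\le(1+N/\rho)P(\Omega).
\end{equation}

List the points of $\Omega$ cube after cube, lexicographically within each cube. Give $p\in\Omega\cap Q$ a weight equal to its number of neighbors outside $\Omega\cap Q$. Each weight is at most $2d\le k/4$, and the total weight is the left side of \eqref{b1}. Cut the list into runs, ending a run as soon as its weight reaches $k/2$. The number of runs is as claimed, and each has weight at most $3k/4$.

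Consider a boundary edge of a run that is not counted in its weight. It lies inside the first or the last cube of the run, and crosses the lexicographic cut at the beginning or the end of the run. A cube has $d\rho^{d-1}$ axis-parallel lines, and each crosses a given cut at most once. So there are at most $2d\rho^{d-1}\le k/4$ such edges.
\end{proof}

\begin{proposition}\label{p2}
For $K\ge32ds$, the curl-free constraint splits in $\ker\cL$ at orders $(s,K)$ with
\[
\alpha=C\sqrt{d/K},\qquad\beta=C\gamma^{-1}\sqrt{d/K}.
\]
\end{proposition}

\begin{proof}
Let $k=\lfloor K/4\rfloor$, so that $k\ge8ds$ and $k\ge K/5$. Write $\bH=\Delta h$. Let $f$ be the real or the imaginary part of $h$, and put $T=\|(\Delta f)_{S^c}\|_{1,1}$. We decompose $f=f_0+\sum_{j\ge1}f_j$ into objects. If $T=0$, take $f_0=f$. Otherwise let $\lambda=T/k$.

{\bf Step (i).} For $u\in[0,1)$ consider the object $f^u=\lambda\lfloor f/\lambda+u\rfloor$. The floor is monotone and $\int_0^1\lfloor x+u\rfloor du=x$. Hence
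\[
\int_0^1\|(\Delta f^u)_{S^c}\|_{1,1}\,du=T.
\]
Choose $u$ for which the integrand is at most $T$, and set $f_0=f^u$. Nonzero entries of $\Delta f_0$ have modulus at least $\lambda$, so at most $k$ of them lie outside the rows $S$.

The remainder $r=f-f_0$ takes values in an interval $I\ni0$ of length $\lambda$. Thus the entries of $\Delta r$ have modulus at most $\lambda$, and
\begin{equation}\label{b2}
\|\Delta r\|_{1,1}\le2T+ds\lambda\le3T,\qquad\|\Delta r\|\le\sqrt{3\lambda T}=T\sqrt{3/k}.
\end{equation}

{\bf Step (ii).} Let $\Omega_t=\{r>t\}$ for $t>0$ and $\Omega_t=\{r<t\}$ for $t<0$. These are subsets of $\IL$, and
\[
r=\int_I{\rm sgn}(t)\,1_{\Omega_t}\,dt,\qquad\int_IP(\Omega_t)\,dt=\|\Delta r\|_{1,1}.
\]
Both integrals are finite sums. Partition each $\Omega_t$ by Proposition \ref{p1}. This writes $r=\sum_{j\ge1}f_j$, where each $\Delta f_j$ has at most $k$ nonzero entries and
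\begin{equation}\label{b3}
\sum_{j\ge1}\|\Delta f_j\|\le\sqrt k\int_I\Big(1+\frac{2(1+N/\rho)P(\Omega_t)}k\Big)dt
\le\Big(7+\frac{6N}\rho\Big)\frac T{\sqrt k}.
\end{equation}

{\bf Step (iii).} Let $f_j,T$ belong to the real part of $h$, and $f_j',T'$ to the imaginary part. Take $\bH_0=\Delta(f_0+if_0')$, and let the other pieces be $\Delta f_j$ and $i\Delta f_j'$ for $j\ge1$. Any piece together with $\bH_0$ occupies at most $s+3k\le K$ rows. Moreover
\[
\|\bH_S\|\le\|\bH\|\le\|\Pi\bH\|+\|\bH-\bH_0\|,\qquad T+T'\le\sqrt{2d}\,\|\bH_{S^c}\|_{1,2}.
\]
Finally, $\rho\ge\frac12(K/40d)^{1/(d-1)}\ge K^{1/(d-1)}/160$, so $N/\rho\le160/\gamma$. Now \eqref{b2} gives $\alpha$ and \eqref{b3} gives $\beta$.
\end{proof}

With $C$ from Proposition \ref{p2}, take $C_0=\max\{32,16C^2\}$ and $c_0=1/(4C)$. Then $\sqrt s\,\alpha\le1/4$ and $\sqrt s\,\nu\beta\le1/4$, and Theorem \ref{t2} follows from Theorem \ref{t1}. \qed

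\medskip
\emph{Proof of Remark \ref{rdiv}.} Here $k=\lfloor K/4\rfloor\ge8d(s+N)$. Let $\bG$ be a real divergence-free flow with $T=\|\bG_{S^c}\|_{1,1}>0$, and let $\lambda=T/k$. The incidence matrix of a directed graph is totally unimodular \cite{Sch}. So $\bG/\lambda$ is an average of integer divergence-free flows $\bZ$, each obtained by rounding its entries up or down. The average of $\|\bZ_{S^c}\|_{1,1}$ is $k$. Pick $\bZ^0$ for which this norm is at most $k$, and take $\lambda\bZ^0$ as the leading piece.

Each $\bZ-\bZ^0$ has entries in $\{0,\pm1\}$, and on average at most $3k$ are nonzero. It is an edge-disjoint union of directed cycles. List its edges cycle after cycle, and cut the list into runs of length $\lceil k/4\rceil$, the last possibly shorter. A run consists of whole cycles and at most two paths.

Fix a base vertex, and for every vertex a shortest path to it. Close up each run with at most four of these paths, each of length at most $dN\le k/8$. The added paths cancel in the sum over runs. Each closed run has at most $k$ nonzero entries, of modulus at most $5$, and on average there are at most $13$ runs. So the remaining pieces have total norm at most $65T/\sqrt k$. Step (iii) now gives $\alpha=\beta=C\sqrt{d/K}$, after enlarging $C$ if necessary. \qed

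\section{Proof of Theorem \ref{t3}}

We use the discrete Gagliardo--Nirenberg inequality for finitely supported $f$,
\begin{equation}\label{gn}
\|f\|_{d/(d-1)}\le\frac12\prod_j\|\Delta_jf\|_1^{1/d}\le\frac1{2d}\|\Delta f\|_{1,1}.
\end{equation}
It follows from the Loomis--Whitney inequality, because $2|f(p)|$ is at most the sum of $|\Delta_jf|$ along the line through $p$ in direction $j$.

{\bf Step (i).} The gradient of a unit spike has $d+1$ nonzero rows, each of norm at most $\sqrt d$, and its squared norm is $2d$. Spikes at distinct points of $(2\IZ)^d$ have gradients with disjoint supports. Let $\bX$ be the gradient of $\lfloor s/(d+1)\rfloor$ such spikes placed in $\{p_1\le N/3\}$. Then $\|\bX\|_{1,2}\asymp s$ and $\|\bX\|\asymp\sqrt s$.

Let $Q=\{p\in\IL:p_1>N/2\}$. We construct the gradient $\bG$ of an object supported in $Q$, scaled so that $\|\bG\|_{1,2}=\|\bX\|_{1,2}/2$, and a linear functional $\psi$ with $\psi(\bX)=0$ and $\psi(\bG)=1$. They will satisfy $|\psi(\bZ)|\le b\|\bZ\|$ for all $2K$-row sparse gradients, where
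\begin{equation}\label{c1}
b\lesssim\gamma\sqrt K/s,\qquad b\|\bG\|\le1/2,\qquad\|\bG\|\le\|\bX\|.
\end{equation}
Let $c_1>0$ be small, depending on $d$.

Suppose first that $K<c_1N^{d-1}$. Take $\bG=\tau\Delta1_Q$. Then $\tau\asymp sN^{1-d}$ and $\|\bG\|\asymp sN^{(1-d)/2}$. Let $\psi(\Delta z)=(\tau|Q|)^{-1}\sum_{p\in Q}z(p)$. If $\Delta z$ is $2K$-row sparse, the support $\Omega$ of $z$ has $P(\Omega)\le2dK$. Applying \eqref{gn} to $1_\Omega$ gives $|\Omega|^{1/d}\le K^{1/(d-1)}$. By H\"older's inequality and \eqref{gn},
\[
\|z\|_1\le|\Omega|^{1/d}\|z\|_{d/(d-1)}\le K^{1/(d-1)}\sqrt K\,\|\Delta z\|.
\]
So we may take $b\asymp\gamma\sqrt K/s$. Both $b\|\bG\|$ and $\|\bG\|/\|\bX\|$ are $\lesssim(K/N^{d-1})^{1/2}$, which gives \eqref{c1} for small $c_1$.

Suppose next that $K\ge c_1N^{d-1}$, so that $\gamma\asymp1$. Let $\bG$ be the gradient of $4K$ spikes of equal height $\tau$ in $Q\cap(2\IZ)^d$. They fit if $c_d$ is small. Then $\tau=\lfloor s/(d+1)\rfloor/(8K)$, so $\|\bG\|=\tau\sqrt{8dK}\asymp s/\sqrt K$ and $\|\bG\|\le\|\bX\|$. Let $\psi(\bZ)=\lan\bG,\bZ\ran/\|\bG\|^2$. Any $2K$ rows of $\bG$ have joint norm at most $\tau\sqrt{2dK}=\|\bG\|/2$. So \eqref{c1} holds with $b=1/(2\|\bG\|)$.

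{\bf Step (ii).} Put $t=b\|\bX\|\lesssim\gamma\sqrt{K/s}$. Write each gradient as $\bZ=a\bX/\|\bX\|+\bZ'$ with $\bZ'\perp\bX$, and define
\[
\varphi(\bZ)=\Big(\frac{a+\psi(\bZ)\|\bX\|}{1+t},\ \bZ'-\psi(\bZ)\bG\Big).
\]
Since $\bG\perp\bX$, we have $\varphi(\bG)=\varphi(\bX)$. So $\bX$ is not a minimizer.

Let $\bZ$ be $K$-row sparse. Let $u$ be the modulus of the first component of $\varphi(\bZ)$, and let $v=\|\bZ'\|$. As $\bZ'$ is a $2K$-row sparse gradient, $|\psi(\bZ)|=|\psi(\bZ')|\le bv$. Hence the second component has norm between $(1-\zeta)v$ and $(1+\zeta)v$, where $\zeta=b\|\bG\|\le\min\{t,1/2\}$. Also
\[
u\le|a|+\min\{1,t\}\,v,\qquad|a|\le u+t(u+v).
\]
Therefore
\[
\frac{1-\zeta}{1+2t}\|\bZ\|\le\|\varphi(\bZ)\|\le(1+\zeta)(1+\min\{1,t\})\|\bZ\|.
\]
The ratio $\kappa$ of the upper to the lower constant is at most $1+Ct$. A multiple of $\varphi$ has RIP with $\delta=(\kappa^2-1)/(\kappa^2+1)$, and then $\nu=(\kappa-\kappa^{-1})/2\le Ct$. \qed

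\section{Proof of Theorem \ref{t4}}

Put $h=\hat V-V$ and $\bH=\Delta h$.

{\bf Part (a).} It suffices to prove the Sobolev-type inequality
\begin{equation}\label{nash}
\|h\|_2\le d^{-1/2}\,\|\bH\|_{1,2}^{2/d}\,\|\bH\|^{1-2/d}.
\end{equation}
For $d=2$ it follows from \eqref{gn}. For $d\ge3$ we use the standard power substitution. Let $a=1-2/d$, $q=2/a$ and $q'=2d/(d+2)$, so that $q$ and $q'$ are conjugate. For $x,y\ge0$ we have $|x^{1+a}-y^{1+a}|\le(x^a+y^a)|x-y|$. Apply \eqref{gn} to $|h|^{1+a}$ and use the Cauchy--Schwarz inequality in each row:
\[
\|h\|_2^{1+a}\le\frac1{2d}\sum_p\|{\rm row}_p(\bH)\|_2
\Big(\sqrt d\,|h(p)|^a+\Big(\sum_j|h(p+e_j)|^{2a}\Big)^{1/2}\Big).
\]
Since $q\ge2$, each of the two terms in the bracket has $q$-norm at most $\sqrt d\,\|h\|_2^a$. H\"older's inequality gives $\|h\|_2\le d^{-1/2}\|\bH\|_{q',2}$. Interpolation between the exponents $1$ and $2$ gives \eqref{nash}.

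{\bf Part (b).} Fix a nonzero $F\in C_c^\infty((0,1)^d)$ and put $f_R(p)=F(p/R)$. For large integers $R\le N$ this is an object whose gradient has at most $R^d$ nonzero rows. By Riemann sums and the mean value theorem,
\begin{equation}\label{bump}
\|f_R\|_2\asymp R^{d/2},\quad\|\Delta f_R\|\asymp R^{d/2-1},\quad\|\Delta_j^Mf_R\|_2\lesssim R^{d/2-M}
\end{equation}
for each fixed $M$.

By the Cauchy--Schwarz inequality, $\mu\le1$ and $\mu^2s\le m$. Take $R=\lfloor(\mu^2s/9)^{1/d}\rfloor\le N$. Let $g$ be a multiple of $f_R$, put $\bG=\Delta g$ and $\bE=\varphi(\bG)$, and choose the multiple so that $\|\bE\|=\ep$. By RIP, $\|\bG\|\le1.1\ep$, and so $\|\bG\|_{1,2}\le0.4\mu\sqrt s\,\ep$.

We first bound $\|\bH\|$ from below. Let $t=\ep/\|\varphi(\bX)\|\le1$. The gradient $(1-t)\bX+\bG$ is feasible, and $t\|\bX\|_{1,2}\ge0.9\mu\sqrt s\,\ep$. Hence
\[
\|\bX\|_{1,2}-\sqrt s\,\|\bH\|\le\|\hat\bX\|_{1,2}\le\|\bX\|_{1,2}-\mu\sqrt s\,\ep/2,
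\]
which gives $\|\bH\|\ge\mu\ep/2$.

Next split $\bH$ by Proposition \ref{p2}. Here $\gamma=1$, so $\sqrt s\,\beta\le1/4$. By \eqref{cone} with $\sigma_s=0$, we get $\sum_{j\ge1}\|\bH_j\|\le\|\bH\|/4$, and hence $\sum_{j\ge0}\|\bH_j\|\le2\|\bH\|$. RIP of order $2K$ gives
\[
|\lan\varphi(\bZ),\varphi(\bZ')\ran-\lan\bZ,\bZ'\ran|\le\delta\|\bZ\|\|\bZ'\|
\]
for $K$-row sparse gradients. Summing over the pieces,
\[
\|\varphi(\bH)\|^2\ge(1-4\delta)\|\bH\|^2,\quad
|\lan\varphi(\bH),\varphi(\bG)\ran-\lan\bH,\bG\ran|\le2.2\,\delta\ep\|\bH\|.
\]
Feasibility of $\hat\bX$ means $\|\varphi(\bH-\bG)\|\le\|\varphi(\bG)\|$. Equivalently, $2\Re\lan\varphi(\bH),\varphi(\bG)\ran\ge\|\varphi(\bH)\|^2$. Since $\delta\ep\le\|\bH\|/16$, we obtain
\[
\Re\lan\bH,\bG\ran\ge\Big(\frac7{16}-\frac{2.2}{16}\Big)\|\bH\|^2\ge\frac{\mu^2\ep^2}{16}.
\]
On the other hand, summation by parts and \eqref{bump} give
\[
|\lan\bH,\bG\ran|\le\|h\|_2\sum_j\|\Delta_j^2g\|_2\lesssim\|h\|_2\,\ep/R .
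\]
Thus $\|h\|_2\gtrsim\mu^2R\,\ep\gtrsim\mu^3s^{1/d}\ep$. \qed

\section{Proof of Theorem \ref{t5}}

{\bf Part (a).} Put $h=\hat V-V$, so that $\|\bA h\|_2\le2\ep$. Applying $\Delta_j$ multiplies each datum by a number of modulus at most $2$. Hence $\|\bA\Delta h\|\le4\sqrt d\,\ep$. Appendix A and Remark \ref{r1}, with $K=2s$ and $\nu=1/\sqrt3$, give
\begin{equation}\label{e1}
\|h\|_{\rm TV}\lesssim\sqrt s\,\ep+\sigma_s .
\end{equation}

Let $\rho=\lceil k^{1/d}\rceil\le N$, and let $w$ be the uniform probability on $\{0,\dots,\rho-1\}^d$. Young's inequality and \eqref{gn} give
\[
\|h*w\|_2\le\|h\|_{d/(d-1)}\|w\|_{2d/(d+2)}\lesssim\rho^{1-d/2}\|h\|_{\rm TV}.
\]
The array $u=h-h*w$ is supported in $\{0,\dots,2N\}^d$. It satisfies $\|u\|_1\le\rho\|\Delta h\|_{1,1}$ and $\|\bA u\|_2\le2\|\bA h\|_2$. Sort its entries by decreasing modulus into blocks $u_0,u_1,\dots$ of size $k$. Then $\sum_{j\ge1}\|u_j\|_2\le\|u\|_1/\sqrt k$, and RIP applied to each block gives
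\[
\|u\|_2\le\sqrt2\,\|\bA u\|_2+3\|u\|_1/\sqrt k .
\]
Altogether $\|h\|_2\lesssim\ep+k^{1/d-1/2}\|h\|_{\rm TV}$. Now use \eqref{e1}.

{\bf Part (b).} For any object $g\ne0$, the objects $\pm g$ with noise $\mp\bA g$ both give $Y=0$ and $\ep=\|\bA g\|_2$. Every decoder therefore has error at least $\|g\|_2$ on one of them. For fixed $g$, we have $\ep>0$ almost surely. A single spike has $\sigma_s=0$ and $\|g\|_2=\ep$, which accounts for the term $1$ in the first bound.

Let $R=\lceil n^{(1+\eta)/d}\rceil\le N/2$. For an integer $1\le D\le c_2R$, with $c_2>0$ small depending on $d$, put
\[
g_D(p)=f_R(D\lfloor p/D\rfloor),
\]
where the floor acts on each coordinate. This is an object, and $\|g_D-f_R\|_2\lesssim DR^{d/2-1}$. So $\|g_D\|_2\asymp R^{d/2}$. Row $p$ of $\Delta g_D$ vanishes unless some $p_j\equiv-1\pmod D$. Hence there are at most $C_dR^d/D$ nonzero rows, for some $C_d\ge1$.

Let $r=(30n)^{-1/d}$. With probability at least $29/30$, no $\xi_l$ lies in $B=[-r,r]^d$. Outside $B$ we have $\max_j|e^{-i\pi\xi_j}-1|\ge2r$. Write $\tilde g(\xi)=\sum_pg(p)e^{i\pi p\cdot\xi}$. With $M=\lceil1+1/\eta\rceil$, Parseval's identity and \eqref{bump} give
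\[
\mathbb E\,|\tilde f_R(\xi_l)|^21_{\{\xi_l\notin B\}}\le(2r)^{-2M}\sum_j\|\Delta_j^Mf_R\|_2^2\lesssim(rR)^{-2M}R^d\lesssim R^{d-2}.
\]
So the same expectation for $g_D$ is $\lesssim D^2R^{d-2}$. By Markov's inequality, for any two prescribed values of $D$ we have, with probability at least $0.9$,
\[
\|\bA g_D\|_2\lesssim DR^{d/2-1}.
\]

Take first $D=1$. Then $\sigma_s\le\|f_R\|_{\rm TV}\lesssim R^{d-1}$. Since $s\le R^d$, we get $\ep+s^{-1/2}\sigma_s\lesssim s^{-1/2}R^{d-1}$. The ratio of $\|g_1\|_2$ to this quantity is $\gtrsim\sqrt s\,R^{1-d/2}$, which proves the first bound.

Take next $D=\lceil C_dR^d/s\rceil$. If $D\le c_2R$, then $\sigma_s=0$ and $\|g_D\|_2/\ep\gtrsim R/D\asymp sR^{1-d}$. Otherwise $sR^{1-d}\lesssim1$, and a single spike gives the same estimate. This proves the second bound. \qed

\end{document}
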